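\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}

\newtheorem{prop}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\clip}{\mathrm{clip}}

\title{The Exact Quantized Scale for Lossless Batch Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a quantized neural network, Batch Normalization (BN) followed by an activation with levels $0,\dots,n$ can be replaced by integer arithmetic without changing any output. The replacement uses one scale $K$ for all BN parameters. Lin, Sun, Xie, Zhou and Zhang showed that the least such scale $K_n$ lies between $n^2/4$ and $n^2/2$ for large $n$. We determine it exactly: for $n\ge6$,
\[ K_n=\big\lfloor (2n-4-h_n)^2/8\big\rfloor+1, \]
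where $h_n$ is the largest integer below $2\sqrt{n-4}$ with the parity of $n-1$. In particular, $K_n=n^2/2-n^{3/2}+O(n)$. We also find all valid scales, and show that a constant number of integer operations decides whether a scale is valid. Finally, we compute the limiting proportion of BN parameters on which a scale $K\sim cn^2$ fails. It is positive exactly when $c<1/2$.
\end{abstract}

\section{Introduction}
Quantized networks store weights and activations as short integers, so that inference can run on integer hardware \cite{jacob}. BN \cite{ioffe} does not fit this format, because after training it is an affine map with real coefficients. Rounding these coefficients can move an activation from one level to the next.

Lin et al.\ \cite{lin} observed that this error can be avoided altogether. For activations with levels $0,\dots,n$, there is a denominator $K$ such that any pair of real coefficients can be replaced by two fractions with denominator $K$ that give identical outputs. Their main result bounds the least such denominator $K_n$:
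\begin{equation}\label{old}
\frac{(n-1)^2}{4}\le K_n\le\frac{(n-1)(n-3)}{2}+1\qquad(n\ge15),
\end{equation}
and $K_n>n^2/4$ for $n\ge27$. They computed $K_n$ by exhaustive search for $n\le63$ and $n=127,255$, and found that some integers above $K_n$ are not valid scales. They left open a formula for $K_n$, and we know of no later improvement of (\ref{old}). Recent work of Chen et al.\ \cite{chen} on bit-exact requantization chooses a multiplier for each channel and does not determine the least shared scale.

Two older lines of work are close to ours. The set of lines with a given digitization was described by Dorst and Smeulders \cite{dorst} and, through Farey fractions, by McIlroy \cite{mcilroy}. We use their description. Also, Aidagulov proved that the least $K$ whose fractions separate a whole Farey sequence is the least $K$ whose fractions separate its unit fractions; see \cite{oeis} and Alekseyev's account linked there. Our reduction to unit fractions is an analogue of that result. Separating all Farey fractions is, however, a stricter requirement than ours: at order $14$ it needs $K=111$, while the corresponding value here is $K_{15}=51$.

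This paper makes three contributions.
\begin{itemize}
\item We describe all valid scales for every $n\ge6$. The invalid ones form a union of $O(n)$ explicit intervals (Proposition \ref{all}).
\item We replace (\ref{old}) by a closed formula for $K_n$. We also find the largest invalid scale and the least valid power of two (Proposition \ref{exact}).
\item We prove a limit law for the proportion of parameters that a smaller scale fails to convert. It shows that the constant $1/2$ cannot be lowered even if a vanishing proportion of failures is allowed (Proposition \ref{avg}).
\end{itemize}

Section \ref{form} states the problems and Section \ref{theory} the results. Section \ref{num} evaluates the formulas and compares them with the search in \cite{lin}, and Section \ref{con} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{form}
Write $\N=\{1,2,\dots\}$, $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. A quantized convolutional or fully-connected layer produces an integer $N$. As shown in \cite{lin}, BN and a clipped uniform quantizer together send $N$ to the level
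\[ Q_{t,b}(N)=\clip\Big(\Big\lfloor\frac{N+b}{t}\Big\rfloor,0,n\Big), \]
where $\clip(x,0,n)=\min\{\max\{x,0\},n\}$, and the reals $t\ne0$ and $b$ depend on the trained parameters. When $t=T/K$ and $b=B/K$ with integers $T,B,K$, the quotient is $(NK+B)/T$ and only integer operations are needed. The following problems come from \cite{lin}, except that we pose the second for arbitrary $K$.

\begin{problem}\label{p1}
For a given $n$, find the $K\in\N$, and in particular the least one, such that every map $Q_{t,b}$ agrees on $\Z$ with $Q_{T/K,B/K}$ for some integers $T\ne0$ and $B$.
\end{problem}

\begin{problem}\label{p2}
For given $n,K,t,b$, decide whether such $T,B$ exist, and find them if they do.
\end{problem}

\section{Theoretical Analysis}\label{theory}

\subsection{Analysis of Problem \ref{p1}}
For $t>0$, the map $Q_{t,b}$ first reaches level $i$ at the input $S_i=\lceil it-b\rceil$. For any real $t,b$ we call $S=(S_i)_{i\in[n]}$ a \emph{threshold sequence}. We say that $K$ \emph{reproduces} $S$ if there are $T,B\in\Z$ with
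\[ S_i=\Big\lceil\frac{iT-B}{K}\Big\rceil\qquad\text{for all }i\in[n], \]
and that $K$ is \emph{admissible} if it reproduces every threshold sequence of length $n$. As in \cite{lin}, $K_n$ is the least admissible scale. This definition allows $T=0$, but for $n\ge6$ the admissible scales are exactly the solutions of Problem \ref{p1} (Appendix \ref{zero}).

We start from the elimination of $B$ in \cite{lin}, in the following form.

\begin{prop}\label{slope}
Let $S$ be a threshold sequence of length $n\ge2$, and put
\[ \ell(\tau)=\min_{i,j\in[n]}\big(1+(i-j)\tau-(S_i-S_j)\big),\qquad I(S)=\{\tau:\ell(\tau)>0\}. \]
Then $I(S)$ is a nonempty bounded open interval. The reals $\eta$ for which $(\tau,\eta)$ generates $S$ form an interval of length $\ell(\tau)_+$. A scale $K$ reproduces $S$ if and only if $T/K\in I(S)$ for some $T\in\Z$.
\end{prop}

Our main result is that only $n-3$ sequences need to be tested, and that these tests can be solved explicitly. For integers $u,j$ with $0\le j\le u/2-1$, define
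\[ E(u,j)=\Big[\,ju,\ \Big\lfloor\frac{(u+2j)^2}{8}\Big\rfloor\,\Big]. \]

\begin{prop}\label{all}
For $n\ge6$ and $K\in\N$, the following are equivalent.
\begin{enumerate}
\item[(i)] $K$ is admissible.
\item[(ii)] For each $u\in\{3,\dots,n-1\}$, the open interval $\big(\frac Ku,\frac K{u-2}\big)$ contains an integer.
\item[(iii)] $K$ lies in no interval $E(u,j)$ with $u\in\{n-2,n-1\}$ and $0\le j\le u/2-1$.
\end{enumerate}
\end{prop}

The central step is that (ii) implies (i). Every short interval $I(S)$ is carried, by a map $\tau\mapsto e\tau-f$ with integer coefficients, onto an interval between two unit fractions whose denominators differ by $2|e|$. By (ii), the image contains at least $|e|$ multiples of $1/K$. If $I(S)$ contained none, the image could contain at most $|e|-1$.

\begin{prop}\label{exact}
Let $n\ge6$, and let $h_n$ be the largest integer with $h_n\equiv n-1\pmod2$ and $h_n<2\sqrt{n-4}$. Then
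\begin{equation}\label{formula}
K_n=\Big\lfloor\frac{(2n-4-h_n)^2}{8}\Big\rfloor+1 .
\end{equation}
The largest inadmissible scale is $F_n=(n-3)\lfloor(n-1)/2\rfloor$. If $n=2^k-1$ with $k\ge5$, the least admissible power of two is $2^{2k-1}$.
\end{prop}

\begin{remark}
Put $\theta_n=\sqrt{n-4}-h_n/2\in(0,1]$. Expanding (\ref{formula}) gives
\[ K_n=\tfrac12n^2-n^{3/2}+\big(\theta_n-\tfrac32\big)n+O(\sqrt n). \]
Thus the lower bound in (\ref{old}) is asymptotically half the true value, and the upper bound exceeds the true value by about $n^{3/2}$. The remaining values $K_1,\dots,K_5=1,1,2,3,5$ are listed in \cite{lin}.
\end{remark}

\subsection{Analysis of Problem \ref{p2}}
The interval $I(S)$ contains $t$. So, as noted in \cite{lin}, to reproduce $S$ it is enough to try $T=\lfloor Kt\rfloor$ and $T=\lceil Kt\rceil$, with $B=\max_i(iT-KS_i)$. We determine how often this fails when $K$ is too small.

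Adding integers to $t$ and $b$ does not affect whether $K$ reproduces their sequence. We therefore let $P_n(K)$ be the area of the set of $(t,b)\in[0,1)^2$ whose sequence $K$ does not reproduce. On the domain $D=\{(x,y,z):0<y,z\le x<1\}$, set
\begin{equation}\label{W}
\rho=y-z+x\Big\lfloor\frac{1-y}{x}\Big\rfloor,\qquad
\sigma=z-y+x\Big\lfloor\frac{1-z}{x}\Big\rfloor,\qquad
W=\frac1x\Big(\frac1\rho+\frac1\sigma\Big),
\end{equation}
where $W$ is used only on the part $D_+$ of $D$ on which $\rho,\sigma>0$.

\begin{prop}\label{avg}
If $n\to\infty$ and $K/n^2\to c\in(0,\infty)$, then
\[ P_n(K)\longrightarrow\Phi(c)=\frac3{\pi^2}\int_{D_+}\frac Wx\,(1-cW)_+\,dx\,dy\,dz . \]
Also $\min_{K\le cn^2}P_n(K)\to\Phi(c)$. For $c\ge1/4$,
\begin{equation}\label{phi}
\Phi(c)=\frac{12}{\pi^2}\int_0^1\!\!\int_0^\rho\frac{1-\rho}{\rho\sigma(\rho+\sigma)}\Big(1-\frac{2c}{\rho\sigma}\Big)_+d\sigma\,d\rho .
\end{equation}
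We have $\Phi(c)>0$ exactly when $c<1/2$, and $\Phi(c)\sim\pi^{-2}(1/2-c)^4$ as $c\uparrow1/2$.
\end{prop}

\begin{remark}
The limit does not depend on the factorization of $K$, so it applies to powers of two. For $n=2^k-1$, using $2^{2k-2}$ in place of $2^{2k-1}$ corresponds to $c=1/4$. Numerical integration of (\ref{phi}) gives $\Phi(1/4)\approx0.0015$. For large $k$, saving this one bit loses exactness on about $0.15\%$ of the parameters.
\end{remark}

\section{Numerical Computation}\label{num}
Proposition \ref{all} gives a test with two integer divisions. For $n\ge6$, a scale $K$ is admissible if and only if, for both $u=n-2$ and $u=n-1$,
\[ 2j+2>u\quad\text{or}\quad 8K>(u+2j)^2,\qquad\text{where }j=\lfloor K/u\rfloor. \]
Indeed, suppose $K\in E(u,j')$. Then $j'\le j$, and $K\le(u-1)^2/2$ gives $2j+2\le u$. The right endpoints increase with $j$, so $K\in E(u,j)$.

Table \ref{tab} evaluates Proposition \ref{exact}. The values of $K_n$ up to $8$ bits agree with the search in \cite{lin}. For $n=15$, the excluded intervals above $K_{15}=51$ are
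\[ [52,55],\quad[56,60],\quad[65,66],\quad[70,72],\quad[84,84]. \]
This leaves $51$, $61$--$64$, $67$--$69$, $73$--$83$ and all $K\ge85$, which is the list found in \cite{lin}. Our proofs do not use these comparisons.

\begin{table}[ht]
\centering
\caption{Least admissible and largest inadmissible scales for $k$-bit activations.}\label{tab}
\begin{tabular}{rrrrr}
\toprule
$k$ & $n=2^k-1$ & $h_n$ & $K_n$ & $F_n$\\
\midrule
3&7&2&9&12\\
4&15&6&51&84\\
5&31&10&289&420\\
6&63&14&1459&1860\\
7&127&22&6499&7812\\
8&255&30&28323&32004\\
10&1023&62&490051&521220\\
12&4095&126&8120451&8376324\\
16&65535&510&2130608643&2147287044\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{con}
We have determined every shared scale that converts BN to integer arithmetic without error, and hence the least one. The obstructions all come from slopes between unit fractions. The threshold $n^2/2$ also governs the average case, although the proportion of failures grows only like a fourth power just below it.

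\section*{Broader Impact}
The results let a hardware designer choose a scale with a guarantee and without a search. The guarantee concerns the exact map $Q_{t,b}$; a floating-point kernel with intermediate rounding may compute a different map \cite{chen}. Proposition \ref{avg} assumes uniformly distributed fractional parts, and we have not tested that assumption on trained networks.

\appendix

\section{Additional Propositions}
Throughout the appendices, $m=n-1$. The first statement is the known description of the lines with a given digitization \cite{dorst,mcilroy}. We include a proof in our notation.

\begin{prop}\label{tent}
Let $S$ be a threshold sequence of length $n\ge2$. The piecewise linear function $\ell$ has exactly one corner in $I(S)$. It lies at a reduced fraction $p/q$ with $1\le q\le m$, and $\ell(p/q)=1/q$. Let $U$ and $V$ be the sets of $i\in[n]$ at which $R_i=ip-qS_i$ is least and greatest, respectively. Each is the intersection of $[n]$ with a residue class modulo $q$. Put
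\[ r=\max U-\min V,\qquad s=\max V-\min U,\qquad \kappa=|U|+|V|-2 . \]
Then $1\le r,s\le m$ and $r+s=\kappa q$. There are integers $a,a'$ with $pr-qa=qa'-ps=1$, and
\begin{equation}\label{interval}
I(S)=\Big(\frac ar,\frac{a'}s\Big)=\Big(\frac pq-\frac1{qr},\ \frac pq+\frac1{qs}\Big).
\end{equation}
\end{prop}

The second statement is purely arithmetic.

\begin{prop}\label{arith}
Let $n\ge6$, and let $\mathcal G$ be the set of $K\in\N$ that satisfy condition (ii) of Proposition \ref{all}.
\begin{enumerate}
\item[(a)] $K\in\mathcal G$ if and only if $K$ satisfies condition (iii).
\item[(b)] $\min\mathcal G=\lfloor(2n-4-h_n)^2/8\rfloor+1$, and this number exceeds $m$.
\item[(c)] If $K\in\mathcal G$ and $K\le m^2/4$, then $(m,K)$ is one of
\[ (6,9),\quad(7,11),\quad(8,13),\quad(10,25),\quad(11,29). \]
\end{enumerate}
\end{prop}

The proofs of these two statements (Appendices \ref{pf-tent} and \ref{pf-arith}) use no earlier result other than Proposition \ref{slope}.

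\section{Proof of Propositions}

\subsection{Proof of Proposition \ref{slope}}
The equalities $\lceil i\tau-\eta\rceil=S_i$ hold for all $i\in[n]$ exactly when
\[ \max_j(j\tau-S_j)\le\eta<1+\min_i(i\tau-S_i). \]
The right side minus the left side is $\ell(\tau)$. So $I(S)$ is the set of slopes that can generate $S$, and is nonempty. It is a finite intersection of bounded open intervals, one for each pair $i>j$. If $\tau=T/K\in I(S)$, the left side is a multiple of $1/K$ and can be taken as $B/K$. \qed

\subsection{Proof of Proposition \ref{all}}
Conditions (ii) and (iii) are equivalent by Proposition \ref{arith}(a).

\paragraph{(i) implies (ii).} For $3\le u\le m$, take $S_i=\lceil(i-1)/(u-1)\rceil$. (The lower bound in \cite{lin} uses these sequences for the three largest $u$.) Then $S_1=0$, $S_2=S_u=1$ and $S_{u+1}=2$. The index pairs $\{1,u+1\}$ and $\{2,u\}$ give $I(S)\subseteq(\frac1u,\frac1{u-2})$. Now apply Proposition \ref{slope}.

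\paragraph{(ii) implies (i).} Let $K$ satisfy (ii) and let $S$ be a threshold sequence. We use the notation of Proposition \ref{tent} and show that $I=I(S)$ contains a multiple of $1/K$.

\emph{Case 1: $\kappa=2$.} Here $r+s=2q$. Since $q(a+a')=p(r+s)$, also $a+a'=2p$. Put
\[ e=r-q=q-s,\qquad f=a-p=p-a'. \]
If $e=0$, then $q$ divides $pr-qa=1$, so $I$ contains the integer $p$. Let $e\ne0$. We have
\[ ea-fr=pr-qa=1,\qquad ea'-fs=qa'-ps=1 . \]
Hence the map $X\mapsto eX-fK$ sends the interval $KI$ onto the open interval $H$ with endpoints $K/r$ and $K/s$.

Let $v=\min(r,s)\ge1$, so that $\max(r,s)=v+2|e|\le m$. Then $H$ contains the $|e|$ disjoint intervals
\[ \Big(\frac Ku,\frac K{u-2}\Big),\qquad u=v+2,\ v+4,\ \dots,\ v+2|e|. \]
By (ii), $H$ contains at least $|e|$ integers. If $KI$ contained no integer, it would lie in $(T,T+1)$ for some $T\in\Z$. Then $H$ would lie in an open interval of length $|e|$ with integer endpoints, which contains only $|e|-1$ integers. This is a contradiction.

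\emph{Case 2: $\kappa=1$.} Now $r+s=q\le m$ and $|I|=1/(rs)$. We are done if $K>rs$. Otherwise $K\le rs\le m^2/4$, so $(m,K)$ is one of the five pairs in Proposition \ref{arith}(c). Moreover $\gcd(r,s)=\gcd(r,q)=1$. The only coprime pairs with $r+s\le m$ and $rs\ge K$ are
\[ \{3,4\}\ \text{for }(m,K)=(7,11),\qquad \{3,5\}\ \text{for }(8,13),\qquad \{5,6\}\ \text{for }(11,29). \]
Since $11=3+2\cdot4$, $13=3+2\cdot5$ and $29=5+4\cdot6$, in each case $K=xr+ys$ with $x,y\in\N$. The fraction $(xa+ya')/K$ lies strictly between $a/r$ and $a'/s$.

\emph{Case 3: $\kappa\ge3$.} One of $U,V$ has at least three elements, so $q\le m/2$. By (\ref{interval}), $|I|\ge2/(qm)\ge4/m^2$, and we are done if $K>m^2/4$. For the five remaining pairs, let $T$ be an integer nearest to $Kp/q$, and put $\delta=|qT-pK|\le\lfloor q/2\rfloor\le\lfloor m/4\rfloor$. By (\ref{interval}), $T/K\in I$ whenever $m\delta<K$. We have $m\lfloor m/4\rfloor<K$ for every pair except $(8,13)$. For that pair $\delta\le1$, because either $q\le3$, or $q=4$ and $pK$ is odd. So $m\delta<K$ there too. \qed

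\subsection{Proof of Proposition \ref{exact}}
Formula (\ref{formula}) follows from Propositions \ref{all} and \ref{arith}(b).

Among the intervals in (iii), the largest value of $u+2j$ is $2m-2$ for even $m$ and $2m-3$ for odd $m$. The corresponding right endpoints are $m(m-2)/2$ and $(m-1)(m-2)/2$. This gives $F_n$.

Let $n=2^k-1\ge31$. Then $2^{2k-1}=(n+1)^2/2>F_n$, so this scale is admissible. The function $\sqrt2\,(n-2-\sqrt{n-4})-(n+1)$ is positive at $n=31$ and increases from there. Hence (\ref{formula}) gives
\[ K_n>\tfrac12\big(n-2-\sqrt{n-4}\big)^2>\tfrac14(n+1)^2=2^{2k-2}, \]
and no smaller power of two is admissible. \qed

\subsection{Proof of Proposition \ref{avg}}
We write $P_n(K)$ as a sum over sequences and pass to the limit with Kloosterman sums, a standard method for Farey statistics (see \cite{cz}).

\paragraph{Step 1: an exact sum.}
Call two threshold sequences equivalent if they differ by $i\mapsto ki-l$ with $k,l\in\Z$. This corresponds to translating $(t,b)$ by $(k,l)$. By Propositions \ref{slope} and \ref{tent}, the parameters in $[0,1)^2$ that generate a sequence equivalent to $S$ have total area $\int_{I(S)}\ell=|I(S)|/(2q)$.

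Attach to $S$ the triple $(q,\alpha,\beta)$ with $\alpha=\min U$ and $\beta=\min V$. It depends only on the class of $S$. Since $\ell(p/q)=1/q$, we have $R_\beta-R_\alpha=q-1$, and so $(\alpha-\beta)p\equiv1\pmod q$. Thus
\begin{equation}\label{triples}
1\le\alpha,\beta\le q<n,\qquad\gcd(\alpha-\beta,q)=1,
\end{equation}
and
\begin{equation}\label{rs}
r=\alpha-\beta+q\Big\lfloor\frac{n-\alpha}q\Big\rfloor>0,\qquad
s=\beta-\alpha+q\Big\lfloor\frac{n-\beta}q\Big\rfloor>0 .
\end{equation}
The triple determines $p$ modulo $q$. Also $0\le R_i-R_\alpha<q$ gives $S_i-S_\alpha=\lfloor(i-\alpha)p/q\rfloor$. So the triple determines the class.

Conversely, let a triple satisfy (\ref{triples}) and (\ref{rs}), and let $p$ be an inverse of $\alpha-\beta$ modulo $q$. Then
\[ S_i=\Big\lfloor\frac{(i-\alpha)p}{q}\Big\rfloor=\Big\lceil\frac{(i-\alpha)p-q+1}{q}\Big\rceil \]
is a threshold sequence with $p/q\in I(S)$. The numbers $ip-qS_i$ are least on the residue class of $\alpha$ and greatest on that of $\beta$. So $\ell$ has one-sided slopes $r$ and $-s$ at $p/q$, which is therefore its corner. Hence the classes correspond bijectively to these triples.

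Put $(x,y,z)=(q,\alpha,\beta)/n$, and let $\xi$ be the fractional part of $Kp/q$. In the notation (\ref{W}), $r=n\rho$, $s=n\sigma$ and $|I(S)|=W/n^2$. By (\ref{interval}), $K$ fails to reproduce $S$ exactly when $K/(qr)\le\xi\le1-K/(qs)$. Define
\[ G_c(x,y,z,\xi)=\frac W{2x}\cdot\mathbf 1\Big[\frac c{x\rho}\le\xi\le1-\frac c{x\sigma}\Big] \]
for $(x,y,z)\in D_+$, and $G_c=0$ elsewhere. Let $\mu_n$ be the measure that puts mass $n^{-3}$ at $(x,y,z,\xi)$ for each triple in (\ref{triples}). We have shown that
\begin{equation}\label{sum}
P_n(K)=\int G_{K/n^2}\,d\mu_n .
\end{equation}

\paragraph{Step 2: equidistribution.}
We claim that, for $1\le K=O(n^2)$, $\mu_n$ converges weakly to $6/\pi^2$ times Lebesgue measure on $D\times(\R/\Z)$. By Weyl's criterion, it suffices to test the functions $\mathbf 1_{\mathcal B}(x,y,z)\exp(2\pi\mathrm ik\xi)$, where $\mathcal B$ is a box and $k\in\Z$. For fixed $q$ and $\beta$, the integer $\nu=\alpha-\beta$ runs over the integers coprime to $q$ in an interval $J$ of length at most $q$. Let $d(\cdot)$ be the divisor function and $\varphi$ Euler's function.

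For $k=0$, the number of these $\nu$ is $|J|\varphi(q)/q+O(d(q))$. Since $\varphi(q)/q$ has mean value $6/\pi^2$, summing over $\beta$ and $q$ gives the limit $(6/\pi^2)\operatorname{vol}(\mathcal B\cap D)$.

For $k\ne0$, we use the bound for incomplete Kloosterman sums, which follows from Weil's bound by completion \cite[Corollary 11.12 and Section 12.2]{ik}. For every $\varepsilon>0$, integer $M$ and interval $J$ of length at most $q$,
\[ \Big|\sum_{\nu\in J,\ \gcd(\nu,q)=1}\exp(2\pi\mathrm iM\bar\nu/q)\Big|\le C_\varepsilon\,q^{1/2+\varepsilon}\gcd(M,q)^{1/2}, \]
where $\nu\bar\nu\equiv1\pmod q$. Take $M=kK$ and $\varepsilon=1/4$. Since $\sum_{q\le n}\gcd(M,q)\le n\,d(|M|)$, the integral of the test function is
\[ O\big(n^{-3}\cdot n\cdot n^{3/4}\cdot n\,d(|k|K)\big)=n^{-1/4+o(1)} . \]
This proves the claim.

\paragraph{Step 3: the limit.}
On $D_+$ we have $\rho,\sigma\le1$, so $W\ge2/x$. Where $G_c\ne0$ we have $cW\le1$, hence $x\ge2c$ and $G_c\le1/(4c^2)$. Thus $G_c$ is bounded and almost everywhere continuous. Step 2 and integration over $\xi$ give $\int G_c\,d\mu_n\to\Phi(c)$ for each fixed $c>0$. The function $G_c$ is nonincreasing in $c$, and $\Phi$ is continuous by dominated convergence. So (\ref{sum}) gives $P_n(K)\to\Phi(c)$ when $K/n^2\to c$.

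For the minimum over $K\le cn^2$, the choice $K=\lfloor cn^2\rfloor$ gives the upper bound. For the lower bound, pass to a subsequence on which the minimizers satisfy $K/n^2\to c_0\in[0,c]$. If $c_0>0$, the limit is $\Phi(c_0)\ge\Phi(c)$. If $c_0=0$, use the multiple $K'=K\lfloor cn^2/K\rfloor$. It reproduces every sequence that $K$ does, so $P_n(K)\ge P_n(K')\to\Phi(c)$.

\paragraph{Step 4: evaluation for $c\ge1/4$.}
Only points with $W<4$ contribute. Let $\kappa$ now denote the sum of the two floors in (\ref{W}), so that $\rho+\sigma=\kappa x$ and $W=\kappa/(\rho\sigma)$. If $\kappa=1$, then $W\ge4/x^2\ge4$. If $\kappa\ge3$, then $x\le1/2$ and $W\ge2/x\ge4$. So $\kappa=2$. The two floors differ by at most one, so both equal $1$, and
\[ \rho=x+y-z,\qquad\sigma=x-y+z,\qquad \frac Wx=\frac4{\rho\sigma(\rho+\sigma)} . \]
The condition $cW<1$ reads $\rho\sigma>2c$, which forces $x>1/2$. For such $x$, both floors equal $1$ exactly when $y,z\le1-x$. For fixed $\rho,\sigma$, the variable $z$ then runs over an interval of length $(1-x-|y-z|)_+=(1-\max(\rho,\sigma))_+$. Since $dx\,dy=\frac12d\rho\,d\sigma$, symmetry in $\rho$ and $\sigma$ gives (\ref{phi}).

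The integral (\ref{phi}) vanishes for $c\ge1/2$. For $\delta=1-2c\downarrow0$, put $\rho=1-X$ and $\sigma=1-Y$. Then $X,Y\le\delta$ on the support, and
\[ \Phi(c)=\frac6{\pi^2}\iint_{0<X<Y}X(\delta-X-Y)_+\,dX\,dY+O(\delta^5)=\frac{\delta^4}{16\pi^2}+O(\delta^5). \]
This is the stated asymptotic formula. As $\Phi$ is nonincreasing, it is positive on $(0,1/2)$. \qed

\subsection{Proof of Proposition \ref{tent}}\label{pf-tent}
Write
\begin{equation}\label{split}
\ell(\tau)=1+\min_i(i\tau-S_i)-\max_j(j\tau-S_j).
\end{equation}
This function is concave and piecewise linear with integer coefficients, and it vanishes at both ends of $I(S)$. So it has a corner in $I(S)$, and all its corners are rational.

Let $p/q\in I(S)$ be any reduced fraction, and define $R_i,U,V$ as in the statement. If $i,i+q\in[n]$, then $\ell(p/q)>0$ gives $|p-(S_{i+q}-S_i)|<1$, and so $R_{i+q}=R_i$. Also $R_i\equiv ip\pmod q$. Hence $R_i=R_j$ if and only if $i\equiv j\pmod q$, and $U,V$ are residue classes intersected with $[n]$. Just to the left of $p/q$, the extremal indices in (\ref{split}) are $(i,j)=(\max U,\min V)$. Just to the right, they are $(\min U,\max V)$. Thus $p/q$ is a corner if and only if $U$ or $V$ has at least two elements.

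Suppose that $p/q<p'/q'$ are consecutive corners in $I(S)$, with sets $U,V$ and $U',V'$. Between them $\ell$ is linear. Both the minimum and the negated maximum in (\ref{split}) are concave, so both are linear there, and the extremal indices are constant:
\[ i=\min U=\max U',\qquad j=\max V=\min V'. \]
As $p/q$ is a corner, $i+q\le n$ or $j-q\ge1$. But $i+q'>n$ and $j-q'<1$, so $q<q'$. As $p'/q'$ is a corner, $i-q'\ge1$ or $j+q'\le n$. But $i-q<1$ and $j+q>n$, so $q'<q$. This contradiction shows that the corner is unique.

At the corner, some residue class meets $[n]$ twice, so $q\le m$. The integers $R_i$ therefore take exactly $q$ values. Since
\[ \ell(p/q)=1-\frac{\max_i R_i-\min_i R_i}{q}>0, \]
these values are consecutive and $\ell(p/q)=1/q$. The one-sided slopes at the corner are $r$ and $-s$. Both $r$ and $s$ are positive, because $\ell$ vanishes at the ends of $I(S)$. The two linear pieces are $r\tau-a$ and $a'-s\tau$ with $a,a'\in\Z$. Evaluating them at $p/q$ gives $pr-qa=qa'-ps=1$, and (\ref{interval}) follows. Finally,
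\[ r+s=(\max U-\min U)+(\max V-\min V)=\kappa q . \]
This proves the proposition. \qed

\subsection{Proof of Proposition \ref{arith}}\label{pf-arith}
\paragraph{(a)} The interval $(K/u,K/(u-2))$ contains no integer exactly when
\begin{equation}\label{bad}
ju\le K\le(j+1)(u-2)
\end{equation}
for some integer $j\ge0$. For $K\ge1$, (\ref{bad}) forces $u\ge3$ and $2j+2\le u$. Put $w=u+2j$ and $g_w(j)=j(w-2j)$. Then (\ref{bad}) reads $g_w(j)\le K\le g_w(j+1)$.

Fix $w$. The conditions $j\ge0$ and $2j+2\le u\le m$ say that $j$ runs from $j_0=\max(0,\lceil(w-m)/2\rceil)$ to $j_1=\lfloor(w-2)/4\rfloor$. If $j_0\le j_1$, these intervals join end to end, and their union is $[g_w(j_0),g_w(j_1+1)]$. Since $8g_w(j)=w^2-(w-4j)^2$ and $|w-4(j_1+1)|\le2$, the right endpoint is $\lfloor w^2/8\rfloor$.

For $w<m-1$, this union lies in $E(m-1,0)$. For $w\ge m-1$, the number $u_0=w-2j_0$ is $m-1$ or $m$, the condition $j_0\le j_1$ is $j_0\le u_0/2-1$, and the union is $E(u_0,j_0)$. Every interval in (iii) arises in this way. This proves (a).

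\paragraph{(b)} List the intervals as
\[ E(m-1,0),\ E(m,0),\ E(m-1,1),\ E(m,1),\ \dots \]
Both endpoints are nondecreasing along the list. For an integer $L$, the inequality $\lfloor w^2/8\rfloor+1<L$ is equivalent to $w^2<8(L-1)$. Expanding the squares, we find that an integer is left uncovered between two neighbours under the following conditions:
\begin{align}
E(m-1,j),\ E(m,j):&\qquad (m-2j+1)^2<4m-8,\label{gapB}\\
E(m,j),\ E(m-1,j+1):&\qquad (m-2j-2)^2<4m-12.\label{gapA}
\end{align}
Write $h=h_n$. Then $h\equiv m\pmod2$, and $h\ge1$ because $m\ge5$. Also $h^2<4m-12\le(h+2)^2$. Since $4m-12\le(m-2)^2$, we have $h\le m-4$. So $j_*=(m-2-h)/2$ is an integer with $1\le j_*\le(m-3)/2$, and the list extends at least to $E(m,j_*)$.

For $j<j_*$ we have $m-2j-2\ge h+2$, so (\ref{gapA}) fails. For $j\le j_*$ we have
\[ (m-2j+1)^2\ge(h+3)^2\ge(h+2)^2+5>4m-8, \]
so (\ref{gapB}) fails. For $j=j_*$, (\ref{gapA}) holds. Hence the first uncovered integer is the one just after $E(m,j_*)$, namely $\lfloor(m+2j_*)^2/8\rfloor+1$. It exceeds $j_*m\ge m$. Since $m+2j_*=2n-4-h$, this proves (b).

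\paragraph{(c)} By (b), $\min\mathcal G>\frac12(m-1-\sqrt{m-3})^2$. The function $m-1-\sqrt{m-3}-m/\sqrt2$ is positive at $m=16$ and increases from there. So $\min\mathcal G>m^2/4$ for $m\ge16$. For smaller $m$, (b) gives
\[
\begin{array}{c|ccccccccccc}
m&5&6&7&8&9&10&11&12&13&14&15\\\hline
\min\mathcal G&7&9&11&13&22&25&29&41&46&51&67\\
\lfloor m^2/4\rfloor&6&9&12&16&20&25&30&36&42&49&56
\end{array}
\]
Besides the five stated pairs, the only candidates are $(7,12)$, $(8,14)$, $(8,15)$, $(8,16)$ and $(11,30)$. By (a), they are excluded by $E(6,2)=[12,12]$, $E(7,2)=[14,15]$, $E(8,2)=[16,18]$ and $E(10,3)=[30,32]$. \qed

\section{Constraint of $T$}\label{zero}
We check that, for $n\ge6$, a scale solves Problem \ref{p1} if and only if it is admissible.

Since $Q_{t,b}(N)=Q_{-t,-b}(-N)$, it suffices to treat $t>0$ in Problem \ref{p1}. Letting $N\to\infty$ shows that $T$ must then be positive. For $i\in[n]$, we have $Q_{t,b}(N)\ge i$ exactly when $N\ge S_i$. So $Q_{t,b}=Q_{T/K,B/K}$ if and only if $T>0$ and the two threshold sequences agree.

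If $K$ solves Problem \ref{p1}, it therefore reproduces every sequence with $t>0$. Adding integers to $t$ shows that it is admissible.

Conversely, let $K$ be admissible and $t>0$. If $S$ is not constant, the interval $I(S)$ contains $t$ but not $0$, so any $T$ that reproduces $S$ is positive. If $S$ is constant, then $I(S)=(-1/m,1/m)$. By Propositions \ref{all} and \ref{arith}(b) we have $K>m$, so $T=1$ works. \qed

\end{document}
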